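\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
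\newcommand{\sR}{\mathscr{R}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\hP}{\widehat{\Phi}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\pty}{par}

\title{Optimal Error Bounds for Learning Implicitly Defined Operators\\ with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for vector-valued random features assume that the target operator lies in, or close to, the reproducing kernel Hilbert space (RKHS) of the features. This paper shows that it is enough for the RKHS to contain an \emph{equation} that the target solves. The equation is unknown to the learner and need only satisfy a one-sided energy estimate. The model feeds its running prediction back into the features, has one scalar coefficient per feature, and is trained in one pass over the data. With $M$ features, $N$ samples, and noise level $\sigma$, its expected squared error is at most $4R^2/M+R^2/N+2R\sigma/\sqrt N$, where $R$ is the RKHS norm of the equation. The bound holds for every input distribution and allows white noise. Each term is optimal up to an absolute constant. Applications include nonlinear Darcy flow in rough media, regular Navier--Stokes and Euler flows uniformly in the viscosity, and Hamilton--Jacobi equations after singularities form. On the Darcy class, ordinary random feature models and linear kernel estimators converge at best logarithmically, whatever the features or kernel. On the same class, learning one linear functional of the solution from its own noisy values is as hard as learning parity with noise.
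\end{abstract}

\section{Introduction}
Operator learning estimates a map $\cG\colon\cX\to\cY$ between function spaces from input-output pairs. The vector-valued \emph{random feature model} (RFM) \cite{RR08,NS21} does so with a linear combination of $M$ randomly drawn maps from $\cX$ to $\cY$. Only the $M$ scalar coefficients are trained. Lanthaler and Nelsen \cite{LN23} gave this method a complete error analysis. With $N$ samples and $M\simeq\sqrt N$ features, ridge regression reaches squared error $O(1/\sqrt N)$ in any dimension and for any input distribution, provided that $\cG$ belongs to the reproducing kernel Hilbert space (RKHS) $\cH$ of the features.

The proviso is hard to meet, because the operators of interest are solution maps of partial differential equations (PDEs). Lanthaler and Nelsen leave open how to design features whose RKHS contains a given operator, and they note that the condition could not be checked for their own benchmark. We will see that the obstacle is real: for a family of one-dimensional diffusion equations, no choice of features gives an algebraic rate. The \emph{equation}, however, is simple. Its residual $F(u,v)$, for an input $u$ and a candidate solution $v$, is usually a smooth function of a few local quantities. Generic features represent such maps easily.

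This paper shows that $F\in\cH$ is all that is needed. We let each feature see the current prediction as well as the input. Up to projections, the model is
\begin{equation}\label{eq:intro_model}
\Phi_m(u)=\Phi_{m-1}(u)+\frac{2\al_m}{m+3}\,\phi\bigl(u,\Phi_{m-1}(u);\theta_m\bigr),\qquad m=1,\dots,M.
\end{equation}
The hypothesis $\cG\in\cH$ is replaced by the existence of some $F\in\cH$ with
\begin{equation}\label{eq:intro_ass}
\ip{F(u,v)}{\cG(u)-v}\ge\norm{\cG(u)-v}^2
\end{equation}
for all admissible $v$. This is the inequality by which uniqueness is proved in the energy method. The choice $F(u,v)=\cG(u)-v$ recovers the usual setting. The risk of \eqref{eq:intro_model} is not convex in $\al$. Nevertheless, a one-pass training rule attains the sample and feature complexity of \cite{LN23} on this much larger class.

\paragraph{Related work.}
Bounds for scalar random features were obtained in \cite{RR08,RR17}. After the vector-valued theory of \cite{LN23}, Nguyen and M\"ucke \cite{NM26} derived minimax rates for spectral regularization with operator-valued kernels; see also \cite{W26} on misspecification. All these rates rest on a source condition for $\cG$ itself. For nonlinear solution maps, algebraic rates have mainly been derived from holomorphy \cite{ADM24,AHRS26,HWZ26,RWZ24}, or for exact minimizers of nonconvex training problems \cite{KLM24,RWZ24}. Finite smoothness alone gives only logarithmic rates \cite{KLM24}. The survey \cite{BFN26} asks for further classes that matter in applications and have algebraic sample complexity.

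Another approach estimates the equation first and then solves it \cite{BGP15,JOHHO25}. It evaluates candidate residuals on the observed outputs. Under noise, such estimators can be inconsistent, and fitting the solution map of a convex program is NP-hard in general \cite{ASS18}. Our method never identifies the equation, and it evaluates features only on its own predictions.

The algorithm draws on three lines of work. Residual networks with random layers have been trained by boosting, with guarantees under an assumed weak learning condition \cite{SLR20,ZCG25}. Running a cascade of online learners on one data stream is the device of online gradient boosting \cite{BHKL15}; there the learners see only the input, so the cascade competes with the span of the base class. Testing the error against functions of the prediction is the idea of defensive forecasting \cite{VTS05}, developed for vector-valued outcomes in \cite{FP26}. Monotonicity has been used in a related way to learn single-index models \cite{GGKS23,KKKS11}. Defensive forecasting combined with \eqref{eq:intro_ass} would already give the rate $1/\sqrt N$ for bounded outputs, by a method that stores the sample and solves a variational problem for each prediction. We have not seen this consequence stated. The result here is an $M$-parameter model with sharp dependence on $M$, $N$, and the noise level.

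\paragraph{Contributions.}
Table~\ref{tab:rates} compares our bound with earlier ones. The results are as follows.
\begin{enumerate}[label={(C\arabic*)}]
\item Every operator satisfying \eqref{eq:intro_ass} with $\norm F_\cH\le R$ is learned with squared error $O(R^2/M+R^2/N+R\sigma/\sqrt N)$ from $NM$ feature evaluations (Thms.~\ref{thm:main} and \ref{thm:well}). None of the three terms can be improved (Thm.~\ref{thm:sharp}).
\item Explicit features that do not depend on the unknown physical law satisfy the hypothesis for elliptic, incompressible flow, and Hamilton--Jacobi problems (Thm.~\ref{thm:pde}). The Burgers operator used as the benchmark in \cite{LN23} is learned at the rate $N^{-1/2+o(1)}$ (Thm.~\ref{thm:burgers}).
\item Without feedback, the error on the elliptic class is at least a negative power of $\log M$, for every choice of features. For linear estimators it is at least a negative power of $\log N$ (Thm.~\ref{thm:linear}).
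\item Vector-valued data are essential to efficient training. If only one fixed linear functional of the solution is observed, predicting it is as hard as learning parity with noise (Thm.~\ref{thm:lpn}).
\end{enumerate}

\paragraph{Outline.}
Sect.~\ref{sec:prelim} defines the model and its training. Sect.~\ref{sec:main} states the results, and Sect.~\ref{sec:proof} proves the main one. Sect.~\ref{sec:burgers} treats the Burgers benchmark and Sect.~\ref{sec:conclusion} concludes. The remaining proofs are in the supplementary material ({\bf SM}).

\begin{table}[ht]
\caption{Error bounds for random feature models in the basic well-specified case. Here $\cG$ is the target and $F$ is an equation for it in the sense of \eqref{eq:intro_ass}.}
\label{tab:rates}
\centering\medskip
\begin{tabular}{lcccc}
\toprule
Paper & Hypothesis & $\dim(\cY)$ & $M$ & Squared error\\
\midrule
Rudi \& Rosasco \cite{RR17} & $\cG\in\cH$ & $1$ & $\sqrt N\log N$ & $1/\sqrt N$\\
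Lanthaler \& Nelsen \cite{LN23} & $\cG\in\cH$ & $\infty$ & $\sqrt N$ & $1/\sqrt N$\\
Nguyen \& M\"ucke \cite{NM26} & $\cG\in\cH$ & $\infty$ & $\sqrt N\log N$ & $1/\sqrt N$\\
\textbf{This work} & $F\in\cH$ & $\infty$ & $\sqrt N$ & $1/\sqrt N$\\
\textbf{This work}, exact data & $F\in\cH$ & $\infty$ & $N$ & $1/N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Inputs $u$ lie in a Polish space $\cX$ and have law $\nu$. Outputs lie in a real separable Hilbert space $\cY$, whose norm and inner product carry no subscript. The target $\cG\colon\cX\to\cY$ is Borel, and the squared error of a map $\Phi\colon\cX\to\cY$ is
\[
\sR(\Phi)\coloneqq\E_{u\sim\nu}\norm{\cG(u)-\Phi(u)}^2 .
\]
We write $\T=\R/\mathbb Z$ and $\jb\xi=(1+|\xi|^2)^{1/2}$. Constants $c,C>0$ may change from line to line.

\paragraph{Random features with feedback.}
For each $u$, the learner knows a nonempty closed convex set $\cC(u)\subset\cY$ that contains the solution. In the simplest case it is a ball. Let $\Pi_u$ be the metric projection onto $\cC(u)$, and let $\cC=\{(u,v):v\in\cC(u)\}$. A feature pair $(\phi,\mu)$ consists of a map $\phi\colon\cC\times\Theta\to\cY$ and a probability measure $\mu$ on $\Theta$. Its RKHS is the space of maps on $\cC$ given by
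\begin{equation}\label{eq:rkhs}
\cH=\bigl\{F=\E_{\theta\sim\mu}[\al(\theta)\phi(\cdot,\cdot\,;\theta)]:\al\in L^2_\mu(\Theta;\R)\bigr\},\qquad \norm F_\cH=\min_\al\norm\al_{L^2_\mu}.
\end{equation}
The minimum is over all $\al$ representing $F$, and we denote the minimizer by $\al_F$.

\begin{definition}[Feedback RFM]\label{def:model}
Let $\theta_1,\dots,\theta_M$ be iid with law $\mu$, and put $\tau_m=2/(m+3)$. For $u\in\cX$ and $\al\in\R^M$, set $\Phi_0=\Pi_u0$ and
\begin{equation}\label{eq:model}
\phi_m=\phi(u,\Phi_{m-1};\theta_m),\qquad \Psi_m=\Phi_{m-1}+\tau_m\al_m\phi_m,\qquad \Phi_m=\Pi_u\Psi_m
\end{equation}
for $m=1,\dots,M$. The \emph{feedback RFM} is the map $\Phi(u;\al)\coloneqq\Phi_M$.
\end{definition}

\paragraph{Training.}
Each coefficient takes a stochastic gradient step on the error of its own layer. No derivative of $\phi$ is used.

\begin{definition}[Trained model]\label{def:train}
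Let $\{(u_n,y_n)\}_{n=1}^N$ be the data and $\lambda\in(0,1]$ a step size. Start from $\al^1=0$. For $n=1,\dots,N$, evaluate \eqref{eq:model} at $(u_n,\al^n)$, call the results $\phi_m^n,\Psi_m^n,\Phi_m^n$, and set
\begin{equation}\label{eq:update}
\al_m^{n+1}=\al_m^n+\lambda\ip{y_n-\Psi^n_m}{\phi^n_m},\qquad m=1,\dots,M.
\end{equation}
The \emph{trained model} is $\hP=\Phi(\cdot\,;\al^{\hat n})$, where $\hat n$ is an independent uniform index in $\{1,\dots,N\}$.
\end{definition}

Training takes $O(NM)$ feature evaluations, inner products, and projections. Each sample can be discarded after use.

\section{Main results}\label{sec:main}
After the assumptions (Sect.~\ref{sec:assump}), we state the general error bound (Sect.~\ref{sec:bound}) and show that it is sharp (Sect.~\ref{sec:sharp}). We then apply it to PDEs (Sect.~\ref{sec:pde}) and show what fails without feedback or without vector-valued data (Sect.~\ref{sec:sep}).

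\subsection{Assumptions}\label{sec:assump}

\begin{assumption}[Bounded features]\label{ass:rf}
The maps $\phi$ and $(u,v)\mapsto\Pi_uv$ are measurable, and $\norm{\phi(u,v;\theta)}\le1$ on $\cC\times\Theta$.
\end{assumption}

In particular, $\norm{F(u,v)}\le\norm F_\cH$ for all $F\in\cH$. The next assumption replaces the source condition.

\begin{assumption}[Coercive residual]\label{ass:eq}
There are $F\in\cH$ and a $\nu$-integrable function $\rho\ge0$ such that, for $\nu$-almost every $u$, we have $\cG(u)\in\cC(u)$ and
\begin{equation}\label{eq:coercive}
\ip{F(u,v)}{\cG(u)-v}\ge\norm{\cG(u)-v}^2-\rho(u)\qquad\text{for all }v\in\cC(u).
\end{equation}
\end{assumption}

We call $F$ a \emph{coercive residual} for $\cG$ with \emph{defect} $\rho$. The learner knows neither. A coercivity constant $\kappa$ is absorbed by replacing $F$ with $F/\kappa$. Solutions of strongly monotone equations and variational inequalities satisfy \eqref{eq:coercive} with $\rho=0$. The condition is weaker than monotonicity, since it compares $v$ only with the solution. It requires no continuity of $F$ or $\cG$.

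The data enter \eqref{eq:update} only through numbers $\ip{y_n}{h}$, so $y_n$ need not be an element of $\cY$.

\begin{assumption}[Observations]\label{ass:data}
The inputs $u_n$ are iid with law $\nu$, and
\[
\ip{y_n}{h}=\ip{\cG(u_n)}{h}+\eta(u_n,\zeta_n,h)\qquad\text{for }h\in\cY.
\]
The $\zeta_n$ are iid, the families $\{u_n\},\{\zeta_n\},\{\theta_m\}$ are independent, and $\eta$ is measurable. For all $u$ and $h$, we have $\E_\zeta\eta(u,\zeta,h)=0$ and $\E_\zeta\eta(u,\zeta,h)^2\le\sigma^2\norm h^2$.
\end{assumption}

This includes white noise, and any centered input-dependent noise with covariance at most $\sigma^2\,\mathrm{Id}$. It also includes observing a \emph{single point} of each output. To see this, let $\cY=L^2(D;\R^p)$ with $|D|=1$, and suppose we observe $\cG(u_n)(x_n)+\eps_n$ at an independent uniform point $x_n$, with independent centered $\eps_n$. Put $\ip{y_n}{h}\coloneqq h(x_n)\cdot(\cG(u_n)(x_n)+\eps_n)$. The assumption then holds with $\sigma^2=\sup_u\norm{\cG(u)}_\infty^2+\E|\eps_1|^2$.

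\subsection{General error bound}\label{sec:bound}

\begin{theorem}[Error bound for implicitly defined operators]\label{thm:main}
Let Assumptions \ref{ass:rf}, \ref{ass:eq}, and \ref{ass:data} hold. For all $M,N\in\N$ and $\lambda\in(0,1]$, the trained model satisfies
\begin{equation}\label{eq:main}
\E\sR(\hP)\le\Bigl(\frac4{M+1}+\frac1{\lambda N}\Bigr)\norm F_\cH^2+\lambda\sigma^2+2\E_{u\sim\nu}\rho(u).
\end{equation}
\end{theorem}

The proof is given in Sect.~\ref{sec:proof}.

\begin{remark}[The best equation]\label{rem:best}
The algorithm does not depend on $F$, so it competes with all equations for $\cG$ at once. Let $\sA(\lambda)$ be the infimum of $\lambda\norm F_\cH^2+\E_u\rho(u)$ over all pairs $(F,\rho)$ as in Assumption~\ref{ass:eq}. If $M\ge\lambda^{-1}$ and $N\ge\lambda^{-2}$, then
\begin{equation}\label{eq:oracle}
\E\sR(\hP)\le5\sA(\lambda)+\lambda\sigma^2 .
\end{equation}
\end{remark}

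\paragraph{Consequences.}
For an exact equation, the choice $\lambda=1/\sqrt N$ and $M\ge\sqrt N$ gives error $O(1/\sqrt N)$ without knowledge of $\norm F_\cH$ or $\sigma$. Substituting the optimal step size into \eqref{eq:main} gives the following.

\begin{theorem}[Exact equation]\label{thm:well}
In the setting of Thm.~\ref{thm:main}, suppose that $\rho=0$ and $\norm F_\cH\le R$. With $\lambda=\min\{1,R/(\sigma\sqrt N)\}$,
\begin{equation}\label{eq:well}
\E\sR(\hP)\le\frac{4R^2}{M}+\frac{R^2}{N}+\frac{2R\sigma}{\sqrt N}.
\end{equation}
\end{theorem}

The geometric median device \cite{M15} turns \eqref{eq:main} into a high probability bound ({\bf SM}~\ref{app:median}).

\begin{corollary}[High probability]\label{cor:median}
Let $\delta\in(0,1)$. Train $\lceil8\log(1/\delta)\rceil$ models with independent features and data, and predict at each $u$ a geometric median of their outputs. With probability at least $1-\delta$, the squared error is at most $192$ times the right side of \eqref{eq:main}.
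\end{corollary}

For an exact equation and $\delta\le1/2$, error $O(\lambda)$ thus costs $O(\lambda^{-1}\log(1/\delta))$ features and $O(\lambda^{-2}\log(1/\delta))$ samples. These are the requirements in \cite{LN23}, whose setting is our first example.

\begin{example}[Explicit operators]
Let $\psi(u;\theta)$ be ordinary features bounded by one, with RKHS $\cH_0$. Suppose that $\norm{\cG(u)}\le B$ for a known $B$, and let $\cC(u)$ be the ball of radius $B$. Let $\phi$ equal $\psi(u;\theta)$ or $-v/B$ according to a fair coin. For any $\cG_0\in\cH_0$, the map $F(u,v)=2(\cG_0(u)-v)$ has $\norm F_\cH^2\le8(\norm{\cG_0}^2_{\cH_0}+B^2)$. By Young's inequality, it satisfies \eqref{eq:coercive} with $\rho=\norm{\cG-\cG_0}^2$. For $M\ge\lambda^{-1}$ and $N\ge\lambda^{-2}$ we obtain
\[
\E\sR(\hP)\le40\lambda\bigl(\norm{\cG_0}^2_{\cH_0}+B^2\bigr)+\lambda\sigma^2+2\sR(\cG_0).
\]
This has the form of the main bound of \cite{LN23}, for a different estimator and under a weaker noise condition.
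\end{example}

\begin{example}[Well-posed linear equations]
A linear equation need not be definite. Let $L(u;\theta)$ be random linear maps from $\cY$ to a separable Hilbert space, and let $g(u;\theta)$ be random vectors in that space, all of norm at most one. Suppose that $\cG(u)$ solves $A(u)v=f(u)$, where $(A,f)=\E_\theta[a(\theta)(L,g)]$ for an unknown $a\in L^2_\mu$. Assume only that $\norm{A(u)v}\ge\kappa\norm v$ and $\norm{\cG(u)}\le B$. On the ball of radius $B$, take
\[
\phi(u,v;\theta,\theta')=(1+B)^{-1}L(u;\theta)^*\bigl(g(u;\theta')-L(u;\theta')v\bigr)
\]
with independent $\theta,\theta'$. The coefficient $\kappa^{-2}(1+B)a(\theta)a(\theta')$ represents $F=\kappa^{-2}A^*(f-Av)$. Since $\ip F{\cG-v}=\kappa^{-2}\norm{A(\cG-v)}^2$, Thm.~\ref{thm:well} applies with $R=\kappa^{-2}(1+B)\norm a^2_{L^2_\mu}$.
\end{example}

\begin{example}[Discretization]
Let $P$ be an orthogonal projection with $P\cC(u)\subset\cC(u)$, such as a Galerkin projection when $\cC(u)$ is a ball. Run the method on $P\cC(u)$ with $P\cY$-valued features $\phi_\Delta$ satisfying $\norm{\phi_\Delta}\le1$ and $\norm{\phi_\Delta-P\phi}\le\Delta$. By the Cauchy--Schwarz inequality, $\E_\theta[\al_F\phi_\Delta]$ is a coercive residual for $P\cG$ with defect
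\[
\rho(u)+\norm F_\cH\bigl(\norm{\cG(u)-P\cG(u)}+\Delta\operatorname{diam}\cC(u)\bigr).
\]
Numerical errors in the features therefore do not accumulate over the $M$ layers.
\end{example}

\subsection{Sharpness}\label{sec:sharp}
Call $\cG$ \emph{$R$-admissible} if it satisfies Assumption~\ref{ass:eq} with $\rho=0$ and $\norm F_\cH\le R$.

\begin{theorem}[Matching lower bounds]\label{thm:sharp}
Let $R>0$, $M,N\in\N$, and $0\le\sigma\le R\sqrt N$.
\begin{enumerate}[(i)]
\item There are an input law and features satisfying Assumption~\ref{ass:rf}, with $\cY=\R$, such that the following holds under Gaussian noise of variance $\sigma^2$. Every estimator has expected squared error at least $\frac1{32}\max\{R^2/N,R\sigma/\sqrt N\}$ for some $R$-admissible $\cG$.
\item There are features satisfying Assumption~\ref{ass:rf} and an $R$-admissible $\cG$ such that the following holds. Every model built from $0$ by linear combinations, projections $\Pi_u$, and any number of evaluations of $M$ sampled features has squared error at least $R^2/(16M)$.
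\end{enumerate}
\end{theorem}

Assumption~\ref{ass:eq} also has an exact dual description. It parallels the equivalence between margins and weak learnability in boosting \cite{FS96}.

\begin{proposition}[Duality]\label{prop:dual}
Let Assumption~\ref{ass:rf} hold, and suppose that $\cG(u)\in\cC(u)$ with the sets $\cC(u)$ uniformly bounded. Then
\[
\sA(\lambda)=\sup_\pi\Bigl\{\E_\pi\norm{\cG(u)-v}^2-\frac1{4\lambda}\E_\theta\bigl(\E_\pi\ip{\phi(u,v;\theta)}{\cG(u)-v}\bigr)^2\Bigr\},
\]
where $\pi$ ranges over the laws of $(u,v)\in\cC$ with $u\sim\nu$.
\end{proposition}

Thus $\sA(\lambda)\to0$ as $\lambda\to0$ exactly when every randomized predictor whose error is nearly uncorrelated with the features is accurate. Both results are proved in {\bf SM}~\ref{app:sharp}.

\subsection{Partial differential equations}\label{sec:pde}
One construction supplies the features in all our PDE applications. Let $D$ be a bounded domain of unit measure. Choose a linear map $E\colon\cY\to L^2(D;\R^p)$ of norm at most one. For each $(u,v)\in\cC$, choose a weight $W$ with $\norm W_{L^2(D)}\le1$ and a field $Z\colon D\times D\to\R^k$. The field lists the quantities on which the equation may depend. Define
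\begin{equation}\label{eq:features}
\phi(u,v;\theta)=E^*\Bigl[x\mapsto W(x)\int_D\cos\bigl(\omega\cdot Z(x,x')+b\bigr)\,dx'\;\mathbf e_j\Bigr],\qquad\theta=(\omega,b,j).
\end{equation}
Here $\omega$ has the Cauchy density proportional to $\jb\omega^{-k-1}$ on $\R^k$, the phase $b$ is uniform on $[0,2\pi)$, and $\mathbf e_j$ is a uniformly chosen coordinate vector of $\R^p$, all independent. For a local equation, $Z$ does not depend on $x'$ and the integral disappears. We consider three settings, each with a known a priori bound $K$.

\paragraph{(a) Nonlinear Darcy flow.}
Let $D\subset\R^d$, $\cX=\{u\in L^2(D):|u|\le1\}$, and $\cY=H^1_0(D)$ with norm $\norm{\nabla v}_{L^2}$. Let $\cG(u)$ be the weak solution of
\[
-\dv A(x,u(x),\nabla v(x))=0 .
\]
The unknown law satisfies $(A(x,z,\xi)-A(x,z,\xi'))\cdot(\xi-\xi')\ge\kappa|\xi-\xi'|^2$ for a known $\kappa>0$. It is smooth with linear growth, in the sense that
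\begin{equation}\label{eq:law}
A(x,z,\xi)=\jb\xi\,a(x,z,s(\xi)),\qquad s(\xi)=(1,\xi)/\jb\xi,\qquad\norm a_{C^r}\le K,
\end{equation}
for an integer $r\ge d+2$. This form includes the linear law $A=A_1(x,z)\xi+A_0(x,z)$, where $A_0$ encodes a source. Let $\cC(u)$ be the ball of radius $B=K/\kappa$. Take $E=\nabla$, $W=\jb{\nabla v}/\jb B$, and $Z=(x,u(x),s(\nabla v(x)))$. Each feature costs one Poisson solve.

\paragraph{(b) Navier--Stokes and Euler.}
Let $D=(0,1)\times\T^d$ and $\cY=L^2(D;\R^d)$. Let $\cK$ be the set of divergence-free fields with $|v|,|\partial_tv|,|\nabla v|,|\Delta v|\le K$ almost everywhere. Put $\cX=\{v(0):v\in\cK\}$ and $\cC(u)=\{v\in\cK:v(0)=u\}$. Suppose that, for $\nu$-almost every $u$, the trajectory $\cG(u)\in\cC(u)$ solves
\[
\partial_tv+v\cdot\nabla v-\eps\Delta v+\nabla p=f(t,x,v).
\]
The viscosity $\eps\in[0,1]$ and the smooth force $f$ are unknown. Take $E=\mathrm{Id}$, $W=1$, and $Z=(t,x,v,\partial_tv,\nabla v,\Delta v)$.

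\paragraph{(c) Hamilton--Jacobi.}
With the same $D$, let $\cY=L^2(D)$. Let $\cK$ be the set of functions with $|v|,|\partial_tv|,|\nabla v|\le K$ almost everywhere and $\nabla_x^2v\le K\,\mathrm{Id}$ in distributions. Define $\cX$ and $\cC(u)$ as in (b). Suppose that, for $\nu$-almost every $u$, the trajectory $\cG(u)\in\cC(u)$ solves
\[
\partial_tv+H(t,x,\nabla v)=0\quad\text{almost everywhere}.
\]
The unknown Hamiltonian is smooth, and convex in its last argument. Take $E=\mathrm{Id}$, $W=1$, and $Z=(t,x,\partial_tv,\nabla v)$. Kinks are allowed. For instance, if $H=H(\xi)$ is superlinear and $u$ is Lipschitz and semiconcave, the viscosity solution lies in $\cC(u)$ for $K$ large enough \cite[Sect.~3.3]{Evans}.

\begin{theorem}[Learning PDE solution operators]\label{thm:pde}
In each of the settings (a), (b), and (c), the features \eqref{eq:features} satisfy Assumption~\ref{ass:rf} and $\cG$ is $R$-admissible. Hence \eqref{eq:well} holds for data as in Assumption~\ref{ass:data}. In (a), $R$ depends only on $D$, $K$, and $\kappa$. In (b) and (c), it depends only on $d$, $K$, and bounds for finitely many derivatives of $f$ or $H$ on a compact set. It does not depend on $\nu$ or on the viscosity.
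\end{theorem}

The proof is in {\bf SM}~\ref{app:pde}. The inputs in (a) may be arbitrary measurable media, with no decay of their covariance spectrum. Although the features differentiate the prediction, the data are never differentiated. In (b) and (c), one noisy value per trajectory, at a random space-time point, is enough for the rate $1/\sqrt N$.

\subsection{The roles of feedback and of vector-valued data}\label{sec:sep}
Fix any integer $r\ge3$. Let $\mathfrak G$ be the class of operators in (a) with $D=(0,1)$, $\kappa=1/2$, and a sufficiently large constant $K=K(r)$. Let $\nu$ be the law of the layered medium
\begin{equation}\label{eq:medium}
u=\sum_{j\ge1}z_j\mathbf 1_{I_j},\qquad I_j=\Bigl(\frac1{2j+2},\frac1{2j}\Bigr),
\end{equation}
where the $z_j\in\{0,1\}$ are independent fair bits. By Thm.~\ref{thm:pde}, the feedback RFM learns $\mathfrak G$ from exact data with error $O(1/M+1/N)$.

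An estimator is \emph{linear} if, for fixed inputs and internal randomness, it is a linear map from $(y_1,\dots,y_N)$ to $L^2_\nu(\cX;\cY)$. Random feature ridge regression, kernel ridge regression, and Gaussian process regression are linear whenever their hyperparameters do not depend on the outputs.

\begin{theorem}[No algebraic rate without feedback]\label{thm:linear}
There is $c=c(r)>0$ such that the following holds for all $M,N\ge2$, with exact data.
\begin{enumerate}[(i)]
\item For any $M$ random elements of $L^2_\nu(\cX;\cY)$, some $\cG\in\mathfrak G$ has expected squared distance at least $c(\log M)^{-4r(r+1)}$ from their span.
\item Every linear estimator has expected squared error at least $c(\log N)^{-4r(r+1)}$ for some $\cG\in\mathfrak G$.
\end{enumerate}
\end{theorem}

In particular, no bounded ordinary features have an RKHS that contains $\mathfrak G$ as a bounded set.

One often wants only a scalar quantity $q(\cG(u))$. It can be learned directly, or computed from a learned full field. Huang, Nelsen, and Trautner \cite{HNT25} compare the statistical cost of the two approaches for linear operators. Here they differ in computational cost. \emph{Learning parity with noise} (LPN) asks to recover $S\subset\{1,\dots,\ell\}$ from uniform samples $z\in\{0,1\}^\ell$ labeled by $\pty_S(z)=(-1)^{\sum_{j\in S}z_j}$, with each label flipped independently with probability $1/4$. It is widely conjectured to have no polynomial-time algorithm; see \cite{BKW03}.

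\begin{theorem}[Scalar observations are hard]\label{thm:lpn}
There is a linear functional $q$ on $\cY$, of norm at most one, with the following property. Suppose that an algorithm receives $N$ iid pairs $(u_n,q(\cG(u_n))+\eta_n)$ and an independent test input $u\sim\nu$, with inputs accessed through their bits. Suppose that it runs in time polynomial in $N$ and predicts $q(\cG(u))$ with mean squared error $O(N^{-s})$ for some $s>0$, uniformly over $\cG\in\mathfrak G$ and conditionally centered noise with $|\eta_n|\le1$. Then LPN is solvable in randomized polynomial time.
\end{theorem}

By contrast, if the whole solution is observed in white noise, then $q\circ\hP$ has error $O(1/\sqrt N)$ after $O(N^{3/2})$ feature evaluations. Both theorems are proved in {\bf SM}~\ref{app:sep}.

\section{Proof of the main theorem}\label{sec:proof}
Write $R=\norm F_\cH$. Until the last step, fix arbitrary inputs $u_1,\dots,u_N$ at which the conditions of Assumption~\ref{ass:eq} hold. Expectations are then over $\{\theta_m\}$ and $\{\zeta_n\}$. All quantities in Def.~\ref{def:train} have finite second moments, by induction on $n$ and $m$.

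The training rule is triangular: \eqref{eq:update} involves only layers $1,\dots,m$. By induction on $n$, it follows that
\begin{equation}\label{eq:triangular}
\al_m^n,\ \phi_m^n,\ \Psi_m^n,\ \Phi_m^n\quad\text{are functions of}\quad\theta_1,\dots,\theta_m\ \text{ and }\ \zeta_1,\dots,\zeta_{n-1}.
\end{equation}
So the argument $\Phi^n_{m-1}$ of the $m$th feature is independent of $\theta_m$, even though all layers are trained on the same data. For this reason $F$ never has to be approximated uniformly in $v$.

We compare layer $m$ with the same layer using the ideal coefficient $\al_m^\star=\al_F(\theta_m)$. Define
\[
e_m=\frac1N\sum_{n=1}^N\E\norm{\cG(u_n)-\Phi^n_m}^2,\qquad
e_m^\star=\frac1N\sum_{n=1}^N\E\norm{\cG(u_n)-\Phi^n_{m-1}-\tau_m\al_m^\star\phi_m^n}^2,
\]
and $\bar\rho=\frac1N\sum_n\rho(u_n)$.

\subsection{Bounding the error of an ideal layer}
The ideal layer is one step of stochastic approximation \cite{RM51} for the equation $F=0$.

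\begin{lemma}[Ideal layer]\label{lem:ideal}
For $1\le m\le M$, we have $e_m^\star\le(1-2\tau_m)e_{m-1}+\tau_m^2R^2+2\tau_m\bar\rho$.
\end{lemma}
\begin{proof}
Fix $n$ and put $v=\Phi^n_{m-1}\in\cC(u_n)$. By \eqref{eq:triangular}, $v$ is independent of $\theta_m$. Hence $\E[\al_m^\star\phi_m^n\mid v]=F(u_n,v)$. Also $\E\norm{\al_m^\star\phi_m^n}^2\le R^2$. Expanding the square gives
\[
\E\norm{\cG(u_n)-v-\tau_m\al_m^\star\phi_m^n}^2\le\E\norm{\cG(u_n)-v}^2-2\tau_m\E\ip{F(u_n,v)}{\cG(u_n)-v}+\tau_m^2R^2 .
\]
Apply \eqref{eq:coercive} and average over $n$.
\end{proof}

\subsection{Bounding the cost of training}
The next step is the classical potential argument for online least squares \cite{CLW96}, applied to one coefficient. The resulting cost carries a factor $\tau_m$, which will keep it from growing with the number of layers.

\begin{lemma}[Trained layer]\label{lem:trained}
For $1\le m\le M$, we have $(1-\tau_m)e_m\le e_m^\star+\tau_m\bigl(R^2/(\lambda N)+\lambda\sigma^2\bigr)$.
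\end{lemma}
\begin{proof}
Fix $m$, and write
\[
r_n=\cG(u_n)-\Psi_m^n,\qquad d_n=\al_m^\star-\al_m^n,\qquad\tilde e=\frac1N\sum_{n=1}^N\E\norm{r_n}^2 .
\]
The error of the ideal layer at $u_n$ is $r_n-\tau_md_n\phi_m^n$. Its squared norm is at least $\norm{r_n}^2-2\tau_md_n\ip{r_n}{\phi_m^n}$. Therefore
\begin{equation}\label{eq:convex}
\tilde e\le e_m^\star+\frac{2\tau_m}N\sum_{n=1}^N\E\bigl[d_n\ip{r_n}{\phi_m^n}\bigr].
\end{equation}
The update \eqref{eq:update} reads $d_{n+1}=d_n-\lambda\ip{r_n}{\phi_m^n}-\lambda\eta(u_n,\zeta_n,\phi_m^n)$. By \eqref{eq:triangular}, $\zeta_n$ is independent of $(d_n,r_n,\phi_m^n)$. Assumptions \ref{ass:rf} and \ref{ass:data} then give
\[
\E d_{n+1}^2\le\E d_n^2-2\lambda\E\bigl[d_n\ip{r_n}{\phi_m^n}\bigr]+\lambda^2\bigl(\E\norm{r_n}^2+\sigma^2\bigr).
\]
Sum over $n$ and use $\E d_1^2=R^2$ to get
\[
\frac2N\sum_{n=1}^N\E\bigl[d_n\ip{r_n}{\phi_m^n}\bigr]\le\frac{R^2}{\lambda N}+\lambda\tilde e+\lambda\sigma^2 .
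\]
Insert this into \eqref{eq:convex}. Since $\lambda\le1$, the asserted inequality holds with $\tilde e$ in place of $e_m$. Finally, $e_m\le\tilde e$, because $\Pi_{u_n}$ is nonexpansive and fixes $\cG(u_n)$.
\end{proof}

\subsection{Combining the bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q=R^2/(\lambda N)+\lambda\sigma^2+2\bar\rho$. The two lemmas give
\[
(1-\tau_m)e_m\le(1-2\tau_m)e_{m-1}+\tau_m^2R^2+\tau_mQ .
\]
Substitute $\tau_m=2/(m+3)$ and multiply by $m(m+3)$:
\[
m(m+1)e_m\le(m-1)m\,e_{m-1}+4R^2+2mQ .
\]
Summing over $m=1,\dots,M$ yields
\begin{equation}\label{eq:online}
e_M\le\frac{4R^2}{M+1}+\frac{R^2}{\lambda N}+\lambda\sigma^2+2\bar\rho .
\end{equation}
Now average over the iid inputs. Since $u_n$ is independent of $\al^n$ and $\{\theta_m\}$ jointly, the $n$th term of $e_M$ averages to $\E\sR(\Phi(\cdot\,;\al^n))$. The left side of \eqref{eq:online} thus becomes $\E\sR(\hP)$, and $\bar\rho$ becomes $\E_u\rho(u)$.
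\end{proof}

Note that \eqref{eq:online} bounds the average prediction error along any fixed sequence of inputs. Only the last step uses that they are iid.

\section{The Burgers benchmark}\label{sec:burgers}
The experiment in \cite{LN23} learns the time-one map $\cG\colon v(0)\mapsto v(1)$ of
\[
\partial_tv+\partial_x(v^2/2)=\eps\,\partial_x^2v
\]
on a circle, with Gaussian inputs. After rescaling, the circle is $\T$. Unlike in (b) and (c), the inputs are unbounded and only the final state is observed.

Let $\cX=C(\T)$, $\cY=L^2(\T)$, and $\cC(u)=\{v:|v|\le\norm u_\infty\}$, so that $\Pi_u$ is pointwise clipping. Put $\bar u=\int_\T u$ and $U(x)=\int_0^x(u-\bar u)$. Use the features \eqref{eq:features} with $E=\mathrm{Id}$, $W=1$, and
\[
Z(x,x')=\bigl(x,\,x',\,\bar u,\,u(x'),\,U(x'),\,v(x)\bigr).
\]
These are not the features used in that experiment. They depend neither on $\eps$ nor on $\nu$.

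\begin{theorem}[Burgers flow map]\label{thm:burgers}
Let $\eps>0$, let $\nu$ be any Gaussian measure on $C(\T)$, and let Assumption~\ref{ass:data} hold. There is $C=C(\eps,\nu,\sigma)$ such that, for $N\ge2$, $\lambda=1/\sqrt N$, and $M\ge\sqrt N$,
\[
\E\sR(\hP)\le N^{-1/2}\exp\bigl(C\sqrt{\log N}\bigr).
\]
\end{theorem}

The Cole--Hopf formula writes $\cG(u)$ as a ratio of two integrals. Clearing the denominator gives a coercive equation, and the defect absorbs the Gaussian tail. See {\bf SM}~\ref{app:burgers}.

\section{Conclusion}\label{sec:conclusion}
With feedback, random features learn an operator at the optimal dimension-free rate as soon as their RKHS contains a coercive equation for it. The hypothesis can be checked by the energy estimates that prove uniqueness. Designing features then amounts to listing the quantities on which the equation may depend.

The results have limits. Optimality is over all feature pairs, and faster rates may hold for a particular smooth PDE class. Settings (b) and (c) need data from along the trajectory and a projection that is itself a convex program. Their constants grow exponentially with the a priori bounds, as in Gronwall's inequality. We have not tested the method numerically. It would be useful to extend the argument to equations whose stability holds in $L^1$ or $L^\infty$, such as multidimensional conservation laws.

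\newpage
\begin{center}
{\bf Supplementary Material for:}\\
Optimal Error Bounds for Learning Implicitly Defined Operators with Random Features
\end{center}
\appendix

\section{Smooth laws belong to the RKHS}\label{app:rkhs}
The features \eqref{eq:features} are bounded by one, because $|D|=1$, $\norm W_{L^2}\le1$, and $\norm E\le1$. The usual Fourier representation shows that their RKHS contains all smooth functions of $Z$.

\begin{lemma}\label{lem:rkhs}
Let $a\in H^{(k+1)/2}(\R^k;\R^p)$. Then
\[
F(u,v)=E^*\Bigl[x\mapsto W(x)\int_Da(Z(x,x'))\,dx'\Bigr]
\]
belongs to the RKHS of \eqref{eq:features}, and $\norm F_\cH\le C_{k,p}\norm a_{H^{(k+1)/2}}$.
\end{lemma}
\begin{proof}
Let $\pi_k$ be the Cauchy density. Write $a_j(z)=\int\hat a_j(\omega)e^{i\omega\cdot z}d\omega$. Then $\int|\hat a_j|^2/\pi_k$ is a constant multiple of $\norm{a_j}^2_{H^{(k+1)/2}}$, and $\hat a_j\in L^1$ by the Cauchy--Schwarz inequality. Put
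\[
\al(\omega,b,j)=2p\operatorname{Re}\bigl(\hat a_j(\omega)e^{-ib}\bigr)/\pi_k(\omega).
\]
For complex $w$ and real $t$, we have $\E_b[2\operatorname{Re}(we^{-ib})\cos(t+b)]=\operatorname{Re}(we^{it})$. Hence $\E_\theta[\al(\theta)\cos(\omega\cdot z+b)\mathbf e_j]=a(z)$ for every $z$. Fubini's theorem gives $F=\E_\theta[\al\phi]$. Finally, $\E_\theta\al^2=2p\sum_j\int|\hat a_j|^2/\pi_k$.
\end{proof}

If $Z$ takes values in a fixed compact set, we may first multiply $a$ by a cutoff function. The lemma then applies to every $a\in C^r$ with integer $r\ge(k+1)/2$.

\section{Proofs for section~\ref{sec:main}}

\subsection{Proof for subsection~\ref{sec:bound}: General error bound}\label{app:median}
\begin{proof}[Proof of Corollary~\ref{cor:median}]
Let $e$ be the right side of \eqref{eq:main}, and let $\hP_1,\dots,\hP_k$ be the models. Put $I=\{i:\sR(\hP_i)\le12e\}$. By Markov's inequality, each index lies outside $I$ with probability at most $1/12$. By Hoeffding's inequality, $|I|\ge2k/3$ with probability at least $1-e^{-k/8}\ge1-\delta$. We work on this event.

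Fix $u$, and put $g=\cG(u)$ and $v_i=\hP_i(u)$. Let $v$ be a measurably chosen minimizer of $\sum_i\norm{v-v_i}$. Then
\[
\sum_{i=1}^k\norm{g-v_i}\ge\sum_{i=1}^k\norm{v-v_i}\ge\sum_{i\in I}\bigl(\norm{v-g}-\norm{g-v_i}\bigr)+\sum_{i\notin I}\bigl(\norm{g-v_i}-\norm{v-g}\bigr).
\]
Thus $(2|I|-k)\norm{v-g}\le2\sum_{i\in I}\norm{g-v_i}$. Since $2|I|-k\ge|I|/2$, we obtain $\norm{v-g}^2\le16|I|^{-1}\sum_{i\in I}\norm{g-v_i}^2$. Integrating over $u$ gives the bound $192e$.
\end{proof}

\subsection{Proofs for subsection~\ref{sec:sharp}: Sharpness}\label{app:sharp}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In both parts, $k$ is an integer to be chosen, $B^2=R^2/(4k)$, and $\cC(u)$ is the ball of radius $B$. A fair coin selects either an ordinary feature $\psi$ or the feature $-v/B$. If $\cG=\E[a\psi]$ with $\E a^2\le kB^2$, then $F=\cG(u)-v$ has $\norm F_\cH^2\le2kB^2+2B^2\le R^2$. Such a $\cG$ is therefore $R$-admissible.

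(i) We use Assouad's method. Let $\nu$ be uniform on $\cX=\{1,\dots,k\}$. Let $\psi(u;\theta)=\theta_u$, with $\theta$ uniform on $\{\pm1\}^k$. Every $\cG\in\{\pm B\}^k$ is $R$-admissible, by taking $a(\theta)=\sum_j\cG(j)\theta_j$. Consider two targets that differ at one point. The total variation distance between their data laws is at most $N/k$, which bounds the probability of sampling that point. Their Kullback--Leibler divergence is $2NB^2/(k\sigma^2)=NR^2/(2k^2\sigma^2)$.

Choose $k=\min\{2N,\lceil R\sqrt N/\sigma\rceil\}$, with $k=2N$ if $\sigma=0$. By the first bound or by Pinsker's inequality, the total variation distance is at most $1/2$. Under the uniform prior on $\{\pm B\}^k$, any estimator then has the wrong sign at each point with probability at least $1/4$. Its average error is at least $B^2/4=R^2/(16k)$. Since $\lceil R\sqrt N/\sigma\rceil\le2R\sqrt N/\sigma$, the claim follows.

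(ii) Let $\cX$ be a point, $k=2M$, and $\cY=\R^k$. Let $\psi$ be a uniformly chosen coordinate vector. The target $\cG=Bk^{-1/2}(1,\dots,1)$ is $R$-admissible, by taking $a=B\sqrt k$. All permitted operations preserve the span of the sampled coordinate vectors, which has dimension at most $M$. The squared error is therefore at least $B^2/2=R^2/(16M)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Suppose that all $\cC(u)$ lie in the ball of radius $B$. Put $c_\pi(\theta)=\E_\pi\ip{\phi(u,v;\theta)}{\cG(u)-v}$, so that $|c_\pi|\le2B$, and define
\[
\Lambda(\al,\pi)=\lambda\norm\al^2_{L^2_\mu}+\E_\pi\norm{\cG(u)-v}^2-\ip\al{c_\pi}_{L^2_\mu}.
\]
The smallest defect of $F=\E_\theta[\al\phi]$ is
\[
\rho(u)=\sup_{v\in\cC(u)}\bigl\{\norm{\cG(u)-v}^2-\ip{F(u,v)}{\cG(u)-v}\bigr\}.
\]
It is bounded, and it is nonnegative because $v=\cG(u)$ is allowed. It is universally measurable, and the Jankov--von Neumann theorem provides universally measurable near-maximizers $v(u)$. Hence $\sA(\lambda)=\inf_\al\sup_\pi\Lambda(\al,\pi)$.

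For fixed $\pi$, the minimum over $\al$ is attained at $c_\pi/(2\lambda)$ and equals the expression in the proposition. This minimizer lies in the weakly compact ball $\mathcal B\subset L^2_\mu$ of radius $B/\lambda$. The function $\Lambda$ is convex and weakly lower semicontinuous in $\al$, and affine in $\pi$. Fan's minimax theorem \cite{Fan53} therefore gives
\[
\inf_\al\sup_\pi\Lambda\le\min_{\al\in\mathcal B}\sup_\pi\Lambda=\sup_\pi\min_{\al\in\mathcal B}\Lambda=\sup_\pi\inf_\al\Lambda .
\]
The reverse inequality always holds.
\end{proof}

\subsection{Proof for subsection~\ref{sec:pde}: Partial differential equations}\label{app:pde}
The inequalities below are the classical uniqueness estimates for the three equations. For (c), compare \cite[Sect.~3.3]{Evans}.

\begin{proof}[Proof of Theorem~\ref{thm:pde}]
Measurability of $\phi$ and $\Pi$ is clear in (a). In (b) and (c), $\cK$ consists of uniformly Lipschitz functions. It is compact both in $L^2$ and uniformly, so $\cX$ with the uniform norm and $\cC$ are compact. Thus $(u,v)\mapsto\operatorname{dist}(v,\cC(u))$ is lower semicontinuous. It follows that $\Pi$ has a Borel graph and is Borel. The derivatives in $Z$ are weakly continuous maps from $\cK$ to $L^2$, so they are Borel too.

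In every setting, $Z$ takes values in a fixed compact set. By Lem.~\ref{lem:rkhs}, each $F$ below therefore belongs to $\cH$, with a norm bounded as stated. It remains to verify \eqref{eq:coercive} with $\rho=0$. Write $g=\cG(u)$, let $v\in\cC(u)$, and put $w=v-g$.

(a) The law is strongly monotone and, by \eqref{eq:law}, Lipschitz in $\xi$. So a unique weak solution exists, and it depends continuously on $u$. Testing the equation with $g$ gives $\kappa\norm g^2\le-\int A(x,u,0)\cdot\nabla g\le K\norm g$. Hence $g\in\cC(u)$. Let
\[
F(u,v)=-\kappa^{-1}E^*A(\cdot,u,\nabla v)=E^*\bigl[-\kappa^{-1}\jb B\,W\,a(Z)\bigr].
\]
Testing the equation with $w$ gives $\int A(x,u,\nabla g)\cdot\nabla w=0$. Therefore
\[
\ip{F(u,v)}{g-v}=\kappa^{-1}\int_D\bigl(A(x,u,\nabla v)-A(x,u,\nabla g)\bigr)\cdot\nabla w\ge\norm w^2 .
\]

(b) and (c). Define, respectively,
\[
\mathcal N(v)=\partial_tv+v\cdot\nabla v-\eps\Delta v-f(t,x,v),\qquad\mathcal N(v)=\partial_tv+H(t,x,\nabla v).
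\]
We show below that, for a constant $\beta_0\ge0$ and almost every $t$,
\begin{equation}\label{eq:energy}
\int_{\T^d}\mathcal N(v)\cdot w\ge\frac12\frac d{dt}\int_{\T^d}|w|^2-\beta_0\int_{\T^d}|w|^2 .
\end{equation}
Given this, set $\beta=2\beta_0+2$ and $F(u,v)=-e^{\beta(1-t)}\mathcal N(v)$, which is a smooth function of $Z$. Multiply \eqref{eq:energy} by $e^{\beta(1-t)}$ and integrate by parts in time. Since $w(0)=0$,
\[
\ip{F(u,v)}{g-v}\ge\frac12\int_{\T^d}|w(1)|^2+\Bigl(\frac\beta2-\beta_0\Bigr)\int_De^{\beta(1-t)}|w|^2\ge\norm w^2 .
\]

We prove \eqref{eq:energy} in (b). The field $\mathcal N(g)$ is a gradient, so it is orthogonal to $w$. Moreover,
\[
\mathcal N(v)-\mathcal N(g)=\partial_tw+v\cdot\nabla w+w\cdot\nabla g-\eps\Delta w-\bigl(f(t,x,v)-f(t,x,g)\bigr).
\]
Pair this with $w$. The second term vanishes because $\dv v=0$, and the viscous term is nonnegative. The third and last terms together are at least $-\beta_0\int|w|^2$, where $\beta_0=K+\sup_{|\xi|\le K}|\nabla_\xi f(t,x,\xi)|$ and the supremum is also over $(t,x)$.

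In (c), we have $\mathcal N(g)=0$. Hence $\mathcal N(v)=\partial_tw+V\cdot\nabla w$, where
\[
V=\int_0^1\nabla_\xi H\bigl(t,x,(1-s)\nabla g+s\nabla v\bigr)\,ds .
\]
Fix $t$. Define $V_\delta$ in the same way from spatial mollifications of $g$ and $v$. Convex combinations of these mollifications have gradient bounded by $K$ and Hessian at most $K\,\mathrm{Id}$. Since $\nabla_\xi^2H\ge0$, the chain rule gives
\[
\dv V_\delta\le\sup_{t,\,x,\,|\xi|\le K}\Bigl(\Bigl|\sum_j\partial_{x_j}\partial_{\xi_j}H\Bigr|+K\operatorname{tr}\nabla^2_\xi H\Bigr)\eqqcolon2\beta_0 .
\]
Thus $\int wV_\delta\cdot\nabla w=-\frac12\int w^2\dv V_\delta\ge-\beta_0\int w^2$. As $\delta\to0$, $V_\delta\to V$ boundedly and almost everywhere. This proves \eqref{eq:energy}.
\end{proof}

\subsection{Proofs for subsection~\ref{sec:sep}: The roles of feedback and of vector-valued data}\label{app:sep}
Both theorems follow by embedding parities in the Darcy problem. The dimension count that we then use is standard \cite{AL19,B93}. That intermediate supervision can make parities learnable was shown for sequence models in \cite{WLS23}.

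\begin{lemma}[Parities in Darcy flow]\label{lem:parity}
There are a rational $\gamma\in(0,1/3]$ and a linear functional $q$ of norm at most one with the following property. For every $\ell\in\N$, there are a subspace $\cY_\ell\subset\cY$ of dimension at most $\ell+2$ and operators $\cG_S\in\mathfrak G$, indexed by $S\subset\{1,\dots,\ell\}$, such that all inputs \eqref{eq:medium} satisfy
\[
\cG_S(u)\in\cY_\ell\qquad\text{and}\qquad q(\cG_S(u))=\gamma_\ell\pty_S(z),\qquad\text{where }\gamma_\ell=\gamma\,\ell^{-2r(r+1)} .
\]
\end{lemma}
\begin{proof}
Choose $\psi_0\in C_c^\infty(1/2,1)$ with $\int\psi_0=0$ and $\int\psi_0^2=1$, and put $q(v)=\int_0^1v'\psi_0$. For $j\ge1$, rescale a fixed bump to obtain $\psi_j\in C_c^\infty(I_j)$ with $\int\psi_j=1$ and $\norm{\psi_j}_{C^r}\le Cj^{2r+2}$. Let $\chi\in C_c^\infty(-2,2)$ equal one on $[-1,1]$. With $\delta=\ell^{-2r-2}$, define
\[
f_S=\delta\sum_{j\in S}\psi_j,\qquad g(J)=\gamma\delta^r\chi(J)\cos(\pi J/\delta).
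\]
The supports of the $\psi_j$ are disjoint, so $\norm{f_S}_{C^r}\le C$. Also $\norm g_{C^r}\le C\gamma$. These constants do not depend on $\ell$ or $S$. Fix $\gamma$ so small that $|g'(J)\psi_0(x)|\le1/2$. Define $A_S(x,z,\xi)$ as the unique $J\in\R$ with
\begin{equation}\label{eq:inverse}
\xi=J+f_S(x)z+g(J)\psi_0(x).
\end{equation}
Then $2/3\le\partial_\xi A_S\le2$, so $A_S$ is strongly monotone with $\kappa=1/2$.

We check \eqref{eq:law}. Since $f_S$ and $\psi_0$ have disjoint supports, $A_S=\xi-f_S(x)z-h(x,\xi)$. Here $h=g(J)\psi_0(x)$, with $J$ solving $\xi=J+g(J)\psi_0(x)$. Implicit differentiation gives $\norm h_{C^r}\le C$, and $h=0$ for $|\xi|\ge2$. Let $\chi_1$ be smooth, equal to zero on $(-\infty,1/4]$ and to one on $[1/\sqrt5,\infty)$. Then \eqref{eq:law} holds with
\[
a(x,z,s_0,s_1)=s_1-f_S(x)zs_0-s_0\chi_1(s_0)h(x,s_1/s_0),
\]
multiplied by a fixed cutoff equal to one on $[-1,1]^4$. Its $C^r$ norm is at most a constant $K(r)$. So the solution operator $\cG_S$ belongs to $\mathfrak G$.

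In one dimension, the equation says that the flux $J=A_S(x,u,v')$ is constant. For the input \eqref{eq:medium}, equation \eqref{eq:inverse} gives
\[
v'=J+\delta\sum_{j\in S}z_j\psi_j+g(J)\psi_0 .
\]
Hence $v$ lies in $\cY_\ell=\{v\in H^1_0:v'\in\operatorname{span}(1,\psi_0,\dots,\psi_\ell)\}$. The boundary conditions require $\int v'=0$, so $J=-\delta\sum_{j\in S}z_j\in[-1,0]$. Therefore $q(v)=g(J)=\gamma\delta^r\pty_S(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The $2^\ell$ parities are orthonormal in $L^2_\nu(\cX;\R)$. For any finite-dimensional subspace $V$, apply Bessel's inequality to each element of an orthonormal basis of $V$. This gives
\begin{equation}\label{eq:bessel}
2^{-\ell}\sum_S\operatorname{dist}(q\circ\cG_S,V)^2\ge\gamma_\ell^2\bigl(1-2^{-\ell}\dim V\bigr).
\end{equation}
Composition with $q$ does not increase $L^2_\nu$ distances.

In (i), let $V$ be the image of the span under composition with $q$, so that $\dim V\le M$. In (ii), fix the inputs and the internal randomness. For every $S$, the outputs lie in $\cY_\ell^N$. By linearity, the composition of $q$ with the estimator lies in a space $V$ that does not depend on $S$, with $\dim V\le N(\ell+2)$.

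We can choose $\ell\le C\log M$ in (i), and $\ell\le C\log N$ in (ii), so that $2^\ell$ is at least twice the respective bound on $\dim V$. The right side of \eqref{eq:bessel} is then at least $\gamma_\ell^2/2$. Take expectations and choose the worst $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
Take $q$ from Lem.~\ref{lem:parity}. Let $(z,t)$ be an LPN sample with secret $S$, so that $\E[t\mid z]=\pty_S(z)/2$. Extend $z$ by independent fair bits, generated when the algorithm asks for them, to obtain $u\sim\nu$. Then
\[
2\gamma_\ell t=q(\cG_S(u))+\eta,\qquad\E[\eta\mid u]=0,\qquad|\eta|\le3\gamma_\ell\le1 .
\]
So LPN samples yield valid data for $\cG_S$. Since $1/\gamma_\ell$ is polynomial in $\ell$, some $N$ polynomial in $\ell$ makes the mean squared error at most $\gamma_\ell^2/(100\ell)$. By Markov's inequality, the sign of the prediction at a random test input differs from $\pty_S$ with probability at most $1/(100\ell)$.

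Run the algorithm on a random test input, and on the $\ell$ inputs obtained by flipping one of its first $\ell$ bits. Each has law $\nu$, so all $\ell+1$ signs are correct with probability at least $0.98$. In that case, $j\in S$ exactly when flipping bit $j$ changes the sign.
\end{proof}

\section{Proof for section~\ref{sec:burgers}}\label{app:burgers}
\begin{proof}[Proof of Theorem~\ref{thm:burgers}]
Let $p(x)=\sum_{j\in\mathbb Z}e^{-(x-j)^2/(4\eps)}$, a smooth periodic function with minimum $p_0>0$. Apply the Cole--Hopf formula \cite[Sect.~4.4]{Evans} to $u-\bar u$ and use Galilean invariance. This gives
\[
\cG(u)(x)=\frac{\int_\T w_u(x,x')u(x')\,dx'}{\int_\T w_u(x,x')\,dx'},\qquad w_u(x,x')=p(x-x'-\bar u)\,e^{-U(x')/(2\eps)} .
\]
The right side is a weighted average of $u$, so $\cG(u)\in\cC(u)$. Note also that $|\bar u|\le\norm u_\infty$ and $|U|\le\norm u_\infty$.

Let $\chi$ be a smooth function supported in $[-2,2]^6$ and equal to one on $[-1,1]^6$. For $K\ge1$, define
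\[
F_K(u,v)(x)=p_0^{-1}e^{K/(2\eps)}\int_\T\chi\bigl(Z(x,x')/K\bigr)\,w_u(x,x')\bigl(u(x')-v(x)\bigr)\,dx' .
\]
The integrand is a smooth function of $Z$, supported in $[-2K,2K]^6$. Its derivatives up to order four are bounded by $e^{CK}$. By Lem.~\ref{lem:rkhs}, $\norm{F_K}_\cH\le e^{CK}$.

Let $v\in\cC(u)$. If $\norm u_\infty\le K$, the cutoff equals one, and
\[
F_K(u,v)(x)=\Bigl(p_0^{-1}e^{K/(2\eps)}\int_\T w_u(x,x')\,dx'\Bigr)\bigl(\cG(u)(x)-v(x)\bigr).
\]
The first factor is at least one, so \eqref{eq:coercive} holds with defect zero. For any $u$, we have $\norm{\cG(u)-v}\le2\norm u_\infty$. Hence $F_K$ is a coercive residual with defect
\[
\rho_K(u)=\bigl(4\norm u_\infty^2+2\norm u_\infty\norm{F_K}_\cH\bigr)\mathbf 1_{\{\norm u_\infty>K\}} .
\]
By Fernique's theorem, there is $c>0$ such that $\E_u\rho_K(u)\le e^{CK-cK^2}$. Choose $K=1+\sqrt{(\log N)/(2c)}$, so that $e^{-cK^2}\le N^{-1/2}$. Then $\sA(N^{-1/2})\le N^{-1/2}e^{CK}$, and \eqref{eq:oracle} completes the proof.
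\end{proof}

\end{document}
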